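# Characterizing the closed-form deduction rules of minimum cross-entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjusting a prior to probabilistic conditionals by minimum cross-entropy (ME) sometimes yields a *deduction rule*: a formula for a posterior probability in terms of the probabilities of the conditionals. We ask when such a formula exists, and how much of the ME-principle it uses. We answer both questions for every positive prior on a finite set of worlds and every finite set of conditionals whose probabilities can be varied independently. A formula is required to hold on an open set of these probabilities.

An algebraic formula exists if and only if Kern-Isberner's principle of conditional preservation determines the posterior probability by itself. An elementary formula exists if and only if a linear condition holds, which is attached to a subset of the conditionals called their core. Otherwise no finite chain of integrations and first-order algebraic differential equations gives a formula either. Both criteria are decidable for rational priors.

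For a uniform prior and an acyclic set of rules "if $a$ then $b$" between variables, the ME-distribution is elementary exactly when no two rules share a conclusion. In particular, ME has no closed-form rule for antecedent conjunction.

*Keywords:* Probabilistic reasoning; Minimum cross-entropy; Conditionals; Conditional preservation; Deduction rules; Elementary functions

## 1. Introduction

The principle of minimum cross-entropy (ME-principle) completes a set of quantified conditionals to a probability distribution. Its answers are usually found numerically, but some patterns of reasoning can be solved once and for all. From a uniform prior and the conditionals $a\rightsquigarrow b[x_1]$ and $b\rightsquigarrow c[x_2]$, for instance, ME infers

$$p_e(c|a)=\tfrac12(1+2x_1x_2-x_1). \tag{1}$$

This transitivity rule is due to Kern-Isberner [8, Example 2], and further rules are given in [7]. Such rules let us inspect ME-inference as we would inspect a logic.

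In [8], ME is characterized by four postulates. The first, the *principle of conditional preservation* (P1), confines the posterior to a family of distributions called *c-adaptations*. The other three select the ME-distribution from this family. The same paper treats an example of conflicting information which is hardly larger than the one above, but which is solved symbolically only when one premise is certain. This suggests two questions:

(Q1) Which algebraic deduction rules, such as (1), depend on the postulates that single out ME among the c-adaptations?

(Q2) When does a deduction rule in closed form exist at all?

We answer both for an arbitrary positive prior on a finite set of worlds. We assume that the probabilities $x_1,\dots,x_n$ of the conditionals can be varied independently, and we consider formulas valid on an open set of these probabilities.

The answer to (Q1) is that none does. Every polynomial identity between the $x_i$ and the ME-posterior holds for all c-adaptations (Theorem 8). A query has an algebraic ME-rule if and only if all c-adaptations agree on it (Theorem 10). Thus conditional preservation is exactly the algebraic content of an ME-adjustment.

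The answer to (Q2) is given by an elimination procedure which removes conditionals until a *core* remains. A query that is insensitive to the freedom left in the core has an elementary formula. Any other query has no formula even if integrals and solutions of first-order algebraic differential equations are admitted (Theorem 13). For a uniform prior and acyclic rules between variables, we read the core off the graph of the rules (Theorem 15). It follows that the example of conflicting information in [8] has no closed-form solution. Neither has the problem of combining $a\rightsquigarrow c$ and $b\rightsquigarrow c$ into $ab\rightsquigarrow c$.

Algebraic methods have been applied to ME before. Dukkipati [4] and Kern-Isberner, Wilhelm and Beierle [9] use toric models and Gröbner bases, exploiting that the ME-equations become polynomial for fixed rational constraints. Geiger, Meek and Sturmfels [5] show that an undirected graphical model has a rational maximum likelihood estimate exactly when it is decomposable. In their setting the constraints are unconditional, and the solution is always algebraic in the data. For conditionals the data also occur as exponents, so the problem becomes one of transcendence. To our knowledge, neither a criterion for the existence of ME-deduction rules nor a proof of non-existence has been given.

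Our tools are Ax's theorem [1] and the method of derivations developed by Ax and by Rosenlicht [13,14]. Rosenlicht used this method to show that certain transcendental equations have no explicit solution. Pavlov, Sturmfels and Telen [12] use Ax's theorem to find the polynomial relations on families of Gibbs states, an idea close to that of Theorem 8. Jaoui and Kirby [6] give general conditions under which an implicitly elementary solution of a differential equation is elementary. Two features are specific to our problem. The exponents $x_i$ are themselves rational functions of the posterior, and the directions in which ME moves are complementary to those that conditional preservation leaves open. Together they make an exact criterion possible.

Section 2 fixes notation. Section 3 describes ME-adaptations and c-adaptations in common coordinates and gives three examples. Section 4 deals with algebraic rules. Section 5 defines closed forms, and Section 6 introduces the core and states the main theorem. Section 7 applies it to rules between variables, and Section 8 concludes. The proofs are collected in the Appendix.

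## 2. Conditionals with variable probabilities

Let $\Omega$ be a finite set of worlds and $P$ a positive prior on $\Omega$, with probability function $p$. Worlds ruled out by certain knowledge can be deleted from $\Omega$ beforehand. Formulas are identified with subsets of $\Omega$, and $1_A$ is the indicator function of $A$. A distribution $Q$ satisfies the conditional $A\rightsquigarrow B[x]$ if $q(A)>0$ and $q(B|A)=x$.

A *skeleton* is a list $\mathcal S=(A_i\rightsquigarrow B_i)_{1\le i\le n}$, $n\geq1$, with all $A_iB_i$ and $A_i\overline{B_i}$ nonempty. Its *instance* at $x\in(0,1)^n$ is

$$\mathcal R(x)=\{A_1\rightsquigarrow B_1[x_1],\dots,A_n\rightsquigarrow B_n[x_n]\}.$$

A positive distribution satisfies $\mathcal R(x)$ iff it gives expectation zero to all the functions

$$\varphi_i(x)=1_{A_iB_i}-x_i1_{A_i}.$$

**Definition 1** (*Free skeleton*). Let $X$ be the set of all $x\in(0,1)^n$ such that $\mathcal R(x)$ has a positive model and $\varphi_1(x),\dots,\varphi_n(x)$ are linearly independent. The skeleton is *free* if $X\neq\emptyset$.

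Freeness means that the probabilities can be varied independently (Lemma 3(iv)). If it fails, then in every instance with a positive model, one of the linear constraints follows from the others. **Throughout the paper, $P$ is positive and $\mathcal S$ is free**, except where freeness itself is at issue.

**Definition 2** (*Query*). A *query* is a real rational function $f(Q)$ of the probabilities $q(\omega)$ whose denominator does not vanish on positive distributions.

The main examples are the conditional probabilities $f(Q)=q(B|A)$ with $A\ne\emptyset$.

## 3. ME-adaptations and c-adaptations

The *ME-adaptation* $P_e=P*_e\mathcal R(x)$ is the model $Q$ of $\mathcal R(x)$ that minimizes $R(Q,P)=\sum_\omega q(\omega)\log(q(\omega)/p(\omega))$. For a query $f$ we write

$$f_e(x)=f(P*_e\mathcal R(x)),\qquad x\in X.$$

By [8, Theorem 11], the *c-adaptations* of $P$ to $\mathcal R(x)$ are the models of $\mathcal R(x)$ of the form

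$$q(\omega)=\alpha_0\,p(\omega)\prod_{i:\ \omega\in A_iB_i}\alpha_i^+\prod_{i:\ \omega\in A_i\overline{B_i}}\alpha_i^- \tag{2}$$

with positive factors. Postulate (P1) says that the posterior is a c-adaptation.

Let $W$ be the real span of the functions $1_{A_iB_i}$ and $1_{A_i}$, taken modulo constant functions. Choose a basis $\chi_1,\dots,\chi_d$ among these functions, and identify $W$ with $\mathbb R^d$. All $1_{A_iB_i}$ and $1_{A_i}$ then have rational coordinates. The distributions of the form (2) are exactly the distributions $P_y$, $y\in W$, where

$$p_y(\omega)\ \propto\ p(\omega)\prod_{k=1}^d z_k^{\chi_k(\omega)},\qquad z_k=e^{y_k}.$$

A query, evaluated at $P_y$, becomes a rational function of $z$, which we denote by the same letter. In particular, the numbers

$$\xi_i=p_y(B_i|A_i)$$

are rational functions of $z$. The c-adaptations to $\mathcal R(x)$ correspond to the fibre $\xi^{-1}(x)\subseteq W$. We write $\nabla f=(z_k\,\partial f/\partial z_k)_k$ for the gradient with respect to $y$, and $\mathrm{Cov}_y$ for covariance under $P_y$. The latter is an inner product on $W$.

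**Lemma 3.**

(i) *For $y,v\in W$ and $x=\xi(y)$,*

$$\nabla\xi_i\cdot v=\mathrm{Cov}_y(v,\varphi_i(x))/p_y(A_i). \tag{3}$$

*If $x\in X$, then $W=\Phi(x)\oplus N(y)$, where $\Phi(x)$ has basis $\varphi_1(x),\dots,\varphi_n(x)$ and $N(y)=\{v:\nabla\xi_i\cdot v=0\text{ for all }i\}$.*

(ii) *$X$ is open. There are real-analytic functions $t_1,\dots,t_n$ on $X$ such that $P*_e\mathcal R(x)=P_{y(x)}$ with*

$$y(x)=\sum_{i=1}^n t_i(x)\,\varphi_i(x). \tag{4}$$

(iii) *For $x\in X$, the fibre $\xi^{-1}(x)$ is a connected manifold with tangent spaces $N(y)$.*

(iv) *A skeleton is free iff the set of $x$ for which $\mathcal R(x)$ has a positive model has nonempty interior.*

These are standard facts about exponential families (cf. [2,3]). The numbers $\alpha_i=e^{t_i}$ are the ME-weights of [8], for which $\alpha_i^+=\alpha_i^{1-x_i}$ and $\alpha_i^-=\alpha_i^{-x_i}$.

The following examples, all with uniform prior, show the three kinds of behaviour that we shall distinguish.

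**Example 4** (*Transitivity*). Take $a\rightsquigarrow b[x_1]$ and $b\rightsquigarrow c[x_2]$. In every c-adaptation, $c$ is independent of $a$ given the value of $b$, and $q(c|\bar b)=\frac12$. Hence $q(c|a)=x_1x_2+\frac12(1-x_1)$. This is (1), obtained without any use of entropy.

**Example 5** (*Probability of an antecedent*). For the single conditional $a\rightsquigarrow b[x]$ we have $\alpha=x/(1-x)$ and

$$p_e(a)=\frac1{1+2x^x(1-x)^{1-x}}.$$

Here c-adaptations can give $a$ any probability in $(0,1)$. The ME-value has a closed form, but a transcendental one.

**Example 6** (*Antecedent conjunction*). For $a\rightsquigarrow c[x_1]$ and $b\rightsquigarrow c[x_2]$ we have $p_e(c|ab)=\alpha_1\alpha_2/(1+\alpha_1\alpha_2)$, where

$$\alpha_1=\frac{x_1}{1-x_1}\cdot\frac{1+\alpha_2^{-x_2}}{1+\alpha_2^{1-x_2}},\qquad \alpha_2=\frac{x_2}{1-x_2}\cdot\frac{1+\alpha_1^{-x_1}}{1+\alpha_1^{1-x_1}}.$$

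We shall see that neither the weights nor $p_e(c|ab)$ have a closed form.

## 4. Algebraic deduction rules

### 4.1. Completeness of conditional preservation

As $x$ varies, the ME-adaptations fill an $n$-dimensional part of the $d$-dimensional family (2), and $d$ can be as large as $2n$. Nevertheless, no polynomial equation separates this part from the whole. Write $z_k(x)=e^{y_k(x)}$.

**Theorem 7** (Independence of the weights). *Near any point of $X$, the $n+d$ functions $t_1(x),\dots,t_n(x),z_1(x),\dots,z_d(x)$ are algebraically independent over $\mathbb C$.*

The reason is a count of transcendence degrees. Since $x=\xi(z)$, equation (4) expresses all $d$ logarithms of the $z_k$ through $z$ and only $n$ further quantities. Ax's theorem leaves no room for any other relation.

**Theorem 8** (Completeness of conditional preservation). *Let $G(x,Q)$ be a real polynomial in $x_1,\dots,x_n$ and the probabilities $q(\omega)$. Suppose that $G(x,P*_e\mathcal R(x))=0$ on a subset of $X$ of positive Lebesgue measure. Then $G(x,Q)=0$ for every $x\in(0,1)^n$ and every c-adaptation $Q$ of $P$ to $\mathcal R(x)$.*

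The theorem concerns equations that hold as $x$ varies. In Example 5, ME gives $p_e(a)\le\frac12$, with equality at $x=\frac12$. Neither the inequality nor the isolated equation holds for all c-adaptations. Isolated equations are, however, exceptional.

**Corollary 9.** *For almost every $x\in X$, the following holds. If $G$ has coefficients in the field generated by the $p(\omega)$ and $G(x,P*_e\mathcal R(x))=0$, then the equation $G=0$ holds for all c-adaptations to all instances of $\mathcal S$. In particular, $P*_e\mathcal R(x)$ has only those conditional independencies that are common to all distributions* (2).

### 4.2. The criterion for a single query

We call $f_e$ *algebraic* on an open set if $G(x,f_e(x))=0$ there for some nonzero real polynomial $G$. This covers rational formulas and formulas with roots.

**Theorem 10** (Characterization of algebraic rules). *For a query $f$, the following are equivalent:*

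(i) *$f_e$ is algebraic on some nonempty open subset of $X$.*

(ii) *For every $x\in X$, all c-adaptations of $P$ to $\mathcal R(x)$ give $f$ the same value.*

(iii) *$\nabla f$ is a linear combination of $\nabla\xi_1,\dots,\nabla\xi_n$ over the field $\mathbb C(z)$.*

*In this case $f_e$ is algebraic on all of $X$.*

So Example 4 is typical. On $X$, every adjustment operator that satisfies (P1) obeys every algebraic deduction rule of ME. However plausible such a rule may be, it cannot favour ME over another operator of this kind.

## 5. Closed forms

Example 5 shows that explicit rules need not be algebraic. We use a narrow notion of closed form for existence statements and a wide one for impossibility statements.

Fix $x^0\in X$. Let $K$ be the field of germs at $x^0$ of meromorphic functions of $x_1,\dots,x_n$, with the derivations $\partial_j=\partial/\partial x_j$. By a *differential subfield* we mean a subfield of $K$ that contains $\mathbb C(x)$ and is closed under all $\partial_j$.

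**Definition 11** (*Closed forms*). A tower $\mathbb C(x)=F_0\subseteq F_1\subseteq\dots\subseteq F_s$ of differential subfields is

(i) *elementary* if each $F_{l+1}=F_l(g)$, where $g$ is algebraic over $F_l$, or is an exponential or a logarithm of an element of $F_l$;

(ii) *of first order* if each $F_{l+1}$ has transcendence degree at most one over $F_l$.

A function is *elementary*, respectively *first-order solvable*, at $x^0$ if its germ belongs to the last field of such a tower.

Elementary towers are of first order. A first-order step may also adjoin a function whose partial derivatives are already known. It may adjoin $g(h)$ together with $g'(h)$, where $h$ is known and $g$ solves a first-order algebraic differential equation. Thus the error function, polylogarithms, elliptic functions and Lambert's function are admitted, nested to any depth. So are the Pfaffian chains of [10].

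## 6. The core and the main theorem

In Example 4, one can first calculate the weight of $b\rightsquigarrow c$ and then, using it, the weight of $a\rightsquigarrow b$. We now formulate this kind of elimination in general.

Regard $z_1,\dots,z_d$ as indeterminates, and work in the vector space $\mathbb C(z)^d$. Let $\Phi$ be the span of the vectors $\varphi_i=\varphi_i(\xi(z))$, and let $N$ be the common kernel of the $\nabla\xi_i$. By Lemma 3, the matrix $(\nabla\xi_i\cdot\varphi_j)$ is invertible. Hence the $\varphi_i$ are a basis of $\Phi$, and

$$\mathbb C(z)^d=\Phi\oplus N. \tag{5}$$

For $J\subseteq\{1,\dots,n\}$ put

$$W_J=\mathrm{span}\{1_{A_jB_j},1_{A_j}:j\in J\},\qquad N_J=N\cap W_J.$$

The space $N_J$ consists of the infinitesimal changes of a c-adaptation that use only the factors $\alpha_j^\pm$ with $j\in J$ and keep all $n$ conditionals satisfied.

Call a subspace *constant* if it is spanned by vectors from $\mathbb C^d$. The *hull* $\langle V\rangle$ of a subspace $V$ is the smallest constant subspace containing it. To compute it, take a basis of $V$ with polynomial entries and form the span of the coefficient vectors of all monomials. For a subspace $V\subseteq\Phi$, let

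$$\mathrm{supp}\,V=\Big\{i:\ \sum_j s_j\varphi_j\in V\text{ for some }s\text{ with }s_i\neq0\Big\}.$$

**Definition 12** (*Core*). For $J\subseteq\{1,\dots,n\}$ let

$$J^+=\mathrm{supp}\big(\langle N_J\rangle\cap\Phi\big).$$

Put $J_0=\{1,\dots,n\}$ and $J_{l+1}=J_l^+$. The map $J\mapsto J^+$ is monotone, so this sequence decreases and is stationary after at most $n$ steps. Its limit $J^*$ is the *core* of $\mathcal S$ with respect to $P$.

The idea is as follows. Suppose the ME-weights outside $J$ are known. A constant linear form in $y$ that vanishes on $N_J$ is then fixed by conditional preservation, so we know $y$ modulo $\langle N_J\rangle$. By (4), this determines $t_i$ for all $i\notin J^+$, and we can repeat the step. The main theorem says that no other method of solution in closed form gets further.

**Theorem 13** (Main Theorem). *Let $P$ be a positive prior and $\mathcal S$ a free skeleton with core $J^*$. For a query $f$, the following are equivalent:*

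(i) *$f_e$ is elementary at every point of $X$.*

(ii) *$f_e$ is first-order solvable at some point of $X$.*

(iii) *$\nabla f\cdot v=0$ for all $v\in N_{J^*}$.*

*Moreover, the weight $\alpha_i$ is elementary at every point of $X$ if $i\notin J^*$, and first-order solvable at no point of $X$ if $i\in J^*$.*

We may therefore speak of *having a closed form* without specifying the notion or the point. Theorems 10 and 13 give parallel tests. An algebraic rule exists iff $\nabla f$ vanishes on $N$, and a closed form exists iff it vanishes on the subspace $N_{J^*}$.

**Corollary 14.** *All probabilities $p_e(\omega)$ have closed forms iff the core is empty. For a rational prior and a query with rational coefficients, it is decidable whether $f_e$ is algebraic, and whether it has a closed form.*

## 7. Rules between variables

Let $\Gamma$ be a directed acyclic graph, with at least one edge, on a finite set of binary variables. Let $\Omega$ consist of all truth assignments, and let $\mathcal S_\Gamma$ contain the conditional $a\rightsquigarrow b$ for each edge $(a,b)$. A *collider* is a variable with at least two parents, that is, a common conclusion of two rules.

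**Theorem 15.** *The skeleton $\mathcal S_\Gamma$ is free. For the uniform prior, the following hold:*

(i) *The core consists of the rules whose conclusion is a collider or an ancestor of a collider.*

(ii) *The ME-distribution has a closed form iff no two rules have the same conclusion.*

(iii) *If $c$ is a collider with parents $a_1,\dots,a_k$, then $p_e(c|a_1\cdots a_k)$ has no closed form.*

**Example 6** (*continued*). The variable $c$ is a collider with parents $a$ and $b$. So $p_e(c|ab)$ is not first-order solvable on any open set of pairs $(x_1,x_2)$.

**Example 16** (*Conflicting information*). Example 1 of [8] concerns students, adults and employment, with the rules $s\rightsquigarrow a[x_1]$, $a\rightsquigarrow e[x_2]$ and $s\rightsquigarrow e[x_3]$. There the probability that an adult student is employed is computed numerically for $x_1=0.99$, and shown to equal $x_3$ for $x_1=1$. By Theorem 15(iii), it has no closed form as a function of $(x_1,x_2,x_3)\in X$.

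## 8. Conclusion and future work

For a positive prior and a free skeleton, ME-queries fall into three classes. The algebraic ones are those that conditional preservation answers by itself. The other elementary ones are reached by alternating conditional preservation with the ME-relation (4). The remaining ones are not first-order solvable, and they include the combination of just two rules with a common conclusion.

Three problems remain. Our results let all probabilities vary independently, and additional rules may appear when some are fixed or tied together, as in $x_1=x_2$. Inequalities can distinguish ME from other c-adaptations, and we have no description of those that do. Finally, we have not determined the complexity of computing the core from a propositional description of the skeleton.

## Appendix A. Proofs

We use the following known facts about a field $K$ of characteristic zero. For a subfield $F$, let $\mathfrak D(F)$ be the $K$-vector space of derivations $K\to K$ that vanish on $F$.

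**(F1)** (Ax [1, Theorem 3].) Let $\partial_1,\dots,\partial_n$ be derivations of $K$ with common field of constants $C$. Let $y_1,\dots,y_m\in K$ be linearly independent over $\mathbb Q$ modulo $C$, and let $z_1,\dots,z_m\in K^\times$ satisfy $\partial_jz_k=z_k\partial_jy_k$ for all $j,k$. Then
$$\operatorname{trdeg}_C C(y,z)\ge m+\operatorname{rank}(\partial_jy_k).$$

**(F2)** (Rosenlicht [14, Proposition 4], stated there in terms of differentials.) Let $\gamma_1,\dots,\gamma_s\in F$ be linearly independent over $\mathbb Q$, let $u_1,\dots,u_s\in K^\times$, and let $v\in K$. If $\sum_h\gamma_hDu_h/u_h=Dv$ for all $D\in\mathfrak D(F)$, then $u_1,\dots,u_s$ and $v$ are algebraic over $F$.

**(F3)** (See [11, Chapter VIII].) The values of $D\in\mathfrak D(F)$ on a transcendence basis of $K$ over $F$ can be prescribed arbitrarily, and they determine $D$. An element of $K$ is algebraic over $F$ iff all $D\in\mathfrak D(F)$ annihilate it.

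**Proof of Lemma 3.** (i) The derivative of an expectation $E_y[g]$ in direction $v$ is $\mathrm{Cov}_y(v,g)$, so the quotient rule gives (3). For $x\in X$, the $\varphi_i(x)$ are independent and have mean zero under a positive model. Hence they remain independent modulo constants. By (3), $N(y)$ is the orthogonal complement of their span.

(ii) For $x\in X$ consider $Z(t)=\sum_\omega p(\omega)\exp\big(\sum_it_i\varphi_i(x)(\omega)\big)$. Its Hessian is positive definite. Each nontrivial combination of the $\varphi_i(x)$ is nonzero and has mean zero under a positive model, so it takes a positive value. Hence $Z(t)\to\infty$ as $|t|\to\infty$, and $Z$ has a unique critical point $t(x)$.

Define $y(x)$ by (4). Vanishing of the gradient of $Z$ says that $P_{y(x)}$ satisfies $\mathcal R(x)$. Every model $Q$ satisfies $R(Q,P)=R(Q,P_{y(x)})-\log Z(t(x))$, so $P_{y(x)}$ is the ME-adaptation. By the implicit function theorem, the critical point persists and is analytic near $x$. Linear independence also persists, so $X$ is open.

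(iii) By (i), $\xi$ is a submersion along the fibre, which gives the manifold structure and the tangent spaces. For a positive $Q$, the function $y\mapsto\log E_P[e^y]-E_Q[y]$ is well defined on $W$, has positive definite Hessian, and tends to infinity. Its minimizer $y_Q$ depends continuously on $Q$. It is characterized by the condition that $P_{y_Q}$ and $Q$ agree on all $A_iB_i$ and $A_i$. Thus $Q\mapsto y_Q$ maps the convex set of positive models of $\mathcal R(x)$ onto the fibre, which is therefore connected.

(iv) If the skeleton is free, then $X$ is a nonempty open set of such $x$. Otherwise, the calculation in (i) shows that every such $x$ is a critical value of the map $Q\mapsto(q(B_i|A_i))_i$ on positive distributions. By Sard's theorem these values form a null set. □

**Proof of Theorem 7.** Work in the germ field $K$ at a point of $X$. Renumber so that $y_1,\dots,y_m$ form a basis, modulo $\mathbb C$, of the $\mathbb Q$-span of $y_1,\dots,y_d$. Every $z_k$ is then algebraic over $\mathbb C(z_1,\dots,z_m)$.

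Since $x=\xi(z(x))$, the Jacobian matrix of $y(x)$ has rank $n$, and so has that of $(y_1,\dots,y_m)$. The same identity shows $x_i\in\mathbb C(z)$, so (4) gives $y_k\in\mathbb C(t,z)$. By (F1),

$$m+n\le\operatorname{trdeg}_{\mathbb C}\mathbb C(t,z)=\operatorname{trdeg}_{\mathbb C}\mathbb C(z)+\operatorname{trdeg}_{\mathbb C(z)}\mathbb C(t,z)\le m+n.$$

Hence $\mathbb C(z)$ has transcendence degree $m$, and the $t_i$ are algebraically independent over it.

It remains to show $m=d$. Suppose that $\lambda\in\mathbb Q^d$ and that

$$\lambda\cdot y=\sum_it_i\,(\lambda\cdot1_{A_iB_i}-x_i\,\lambda\cdot1_{A_i})$$

is constant. The coefficients of the $t_i$ lie in $\mathbb C(z)$, so they vanish. As $x_i$ is not constant, $\lambda$ annihilates both $1_{A_iB_i}$ and $1_{A_i}$. These vectors span $W$, so $\lambda=0$. □

**Proof of Theorem 8.** The function $G(x,P*_e\mathcal R(x))$ is analytic on $X$. Its zero set has positive measure, so it vanishes on a component of $X$. Now $G(\xi(y),P_y)$ is a rational function of $z$ whose denominator is positive for positive $z$. Its numerator vanishes at $z(x)$ for all $x$ in that component, so it is the zero polynomial by Theorem 7. Every c-adaptation to any $\mathcal R(x)$ is a $P_y$ with $\xi(y)=x$, and the claim follows. □

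**Proof of Corollary 9.** There are countably many such polynomials. By Theorem 8, each one either vanishes for all c-adaptations or vanishes at $(x,P*_e\mathcal R(x))$ only on a null set. Remove the union of these null sets. Conditional independencies are polynomial equations with integer coefficients. □

**Proof of Theorem 10.** We use the Jacobian criterion: rational functions in characteristic zero are algebraically dependent iff their gradients are linearly dependent. The $\nabla\xi_i$ are independent over $\mathbb C(z)$. So (iii) holds iff $G(\xi,f)=0$ identically in $z$ for some nonzero polynomial $G$, which may be taken real. Such an identity gives $G(x,f_e(x))=0$ on all of $X$. Conversely, this equation on an open set gives the identity, by Theorem 7. Thus (i) and (iii) are equivalent, and they imply the last assertion.

Condition (iii) says that all minors of order $n+1$ of the matrix with rows $\nabla\xi_1,\dots,\nabla\xi_n,\nabla f$ vanish. They vanish identically iff they vanish on the nonempty open set $\xi^{-1}(X)$. At each point of this set the first $n$ rows are independent, so the condition says that $\nabla f$ vanishes on $N(y)$. By Lemma 3(iii), this is equivalent to (ii). □

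We now prepare the proof of the main theorem. Fix $x^0\in X$. By Theorem 7, the substitution $z\mapsto z(x)$ embeds the rational function field $\mathbb C(z)$ into $K$. It sends $\xi_i$ to $x_i$ and $f$ to $f_e$. Extending scalars from $\mathbb C(z)$ to $K$ preserves sums, intersections, supports and hulls. We therefore regard $\Phi$, $N$, $W_J$ and $N_J$ as subspaces of $K^d$. Constant subspaces of $K^d$ are closed under the $\partial_j$, applied to each coordinate.

**Lemma A.1.** *The space $H^*=\langle N_{J^*}\rangle$ satisfies $\langle H^*\cap N\rangle=\langle H^*\cap\Phi\rangle=H^*$.*

*Proof.* The claim for $N$ follows from $N_{J^*}\subseteq H^*\cap N\subseteq H^*$.

Put $H'=\langle H^*\cap\Phi\rangle\subseteq H^*$. By the definition of the core, $\mathrm{supp}(H^*\cap\Phi)=J^*$. For $i\in J^*$, choose $\sum_js_j\varphi_j\in H^*\cap\Phi$ with $s_i\ne0$. Applying $\partial_i$ gives

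$$\sum_j(\partial_is_j)\varphi_j-s_i1_{A_i}\in H'.$$

Hence $1_{A_i}\in H'+\Phi$, and also $1_{A_iB_i}=\varphi_i+x_i1_{A_i}\in H'+\Phi$. Since $W_{J^*}$ is constant and contains $N_{J^*}$, we obtain $H^*\subseteq W_{J^*}\subseteq H'+\Phi$.

Write $h\in H^*$ as $h'+\varphi$ with $h'\in H'$ and $\varphi\in\Phi$. Then $\varphi\in H^*\cap\Phi\subseteq H'$, so $h\in H'$. □

Let $F$ be a differential subfield and $D\in\mathfrak D(F)$. Write $Dz/z$ for the vector $(Dz_k/z_k)_k$. Since $D$ annihilates $\mathbb C(x)$, equation (4) and the identity $x=\xi(z)$ give

$$Dy=\sum_i(Dt_i)\varphi_i\in\Phi,\qquad Dz/z\in N,\qquad Df_e=\nabla f\cdot(Dz/z). \tag{A.1}$$

Define the $K$-linear map $\theta(D)=Dz/z-Dy$, and put $H(F)=\theta(\mathfrak D(F))$. Part (a) of the next lemma is Ax's argument, written for derivations.

**Lemma A.2.**

(a) *$H(F)$ is a constant subspace.*

(b) *$H(F)\cap\Phi=\{Dy:D\in\mathfrak D(F)\}$ and $H(F)\cap N=\{Dz/z:D\in\mathfrak D(F)\}$, and $H(F)$ is the direct sum of these two spaces.*

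(c) *$H(\mathbb C(x))=K^d$.*

*Proof.* (a) Since $F$ is closed under $\partial_j$, the commutator $[\partial_j,D]$ lies in $\mathfrak D(F)$. From $\partial_jz_k/z_k=\partial_jy_k$ we get

$$\partial_j(Dz_k/z_k)=[\partial_j,D]z_k/z_k+D\partial_jy_k,$$

and so $\partial_j\theta(D)=\theta([\partial_j,D])$. Thus $H(F)$ is closed under all $\partial_j$. Take its basis in reduced echelon form. A derivative of a basis vector lies in $H(F)$ and vanishes in all pivot positions, so it is zero. The basis is therefore constant.

(b) Let $\mu\in\mathbb C^d$ annihilate $H(F)$. Write

$$\mu=\sum_h\gamma_h\lambda_h, \tag{A.2}$$

where $\lambda_h\in\mathbb Z^d$ and the $\gamma_h\in\mathbb C$ are linearly independent over $\mathbb Q$. With $z^\lambda=\prod_kz_k^{\lambda_k}$, we have $\sum_h\gamma_hD(z^{\lambda_h})/z^{\lambda_h}=D(\mu\cdot y)$ for all $D\in\mathfrak D(F)$. By (F2), $\mu\cdot y$ is algebraic over $F$, so $\mu\cdot Dy=0$.

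By (a), $H(F)$ is the common kernel of these $\mu$. Hence $Dy\in H(F)$, and then $Dz/z\in H(F)$. The vectors $-Dy$ and $Dz/z$ are the components of $\theta(D)$ in the decomposition (5), which proves (b).

(c) By Theorem 7, $\mathbb C(t,z)$ has transcendence degree $d$ over $\mathbb C(x)$. By (F3), the restrictions to $\mathbb C(t,z)$ of the derivations in $\mathfrak D(\mathbb C(x))$ form a $K$-space of dimension $d$. If $\theta(D)=0$, then $Dy=Dz/z\in\Phi\cap N=0$, so $D$ annihilates all $z_k$ and $t_i$. Thus $\theta$ has rank $d$. □

**Proof of Theorem 13.** Clearly (i) implies (ii).

*Proof that (ii) implies (iii).* Let $F_0\subseteq\dots\subseteq F_s$ be a first-order tower. We claim that $H^*\subseteq H(F_l)$ for all $l$. For $l=0$ this follows from Lemma A.2(c).

Assume the claim for $l$. By (F3), $\mathfrak D(F_{l+1})$ has codimension at most one in $\mathfrak D(F_l)$. So $H(F_{l+1})$ has codimension at most one in $H(F_l)$. Both spaces split as in Lemma A.2(b), so at least one summand is unchanged:

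$$H(F_{l+1})\cap\Phi=H(F_l)\cap\Phi\quad\text{or}\quad H(F_{l+1})\cap N=H(F_l)\cap N.$$

Hence $H(F_{l+1})$ contains $H^*\cap\Phi$ or $H^*\cap N$. Being constant, it contains the hull of that space, which is $H^*$ by Lemma A.1. This proves the claim.

If $f_e\in F_s$, then (A.1) and Lemma A.2(b) show that $\nabla f$ vanishes on $H(F_s)\cap N$. This space contains $N_{J^*}$, which proves (iii).

If $\alpha_i$ is first-order solvable, we may extend its tower by a logarithm and assume $t_i\in F_s$. Then (A.1) and Lemma A.2(b) give $i\notin\mathrm{supp}(H(F_s)\cap\Phi)$. This support contains $\mathrm{supp}(H^*\cap\Phi)=J^*$, so $i\notin J^*$.

*Proof that (iii) implies (i).* Let $x^0\in X$ be arbitrary. We construct fields $E_l$, each the last field of an elementary tower, such that

$$H(E_l)\subseteq W_{J_l}\qquad\text{and}\qquad t_i\in E_l\ \text{ for all }i\notin J_l.$$

Take $E_0=\mathbb C(x)$. Given $E_l$, we make three extensions.

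First, let $\mu$ run through a basis of the vectors in $\mathbb C^d$ that annihilate $N_{J_l}$, and write each as in (A.2). For $D\in\mathfrak D(E_l)$ we have $Dz/z\in H(E_l)\cap N\subseteq N_{J_l}$, so $\mu\cdot(Dz/z)=0$. By (F2) with $v=0$, the $z^{\lambda_h}$ are algebraic over $E_l$. Adjoin them and their logarithms $\lambda_h\cdot y$. The resulting field $E'$ contains every $\mu\cdot y$.

Second, for $D\in\mathfrak D(E')$ we now have $Dy\in\langle N_{J_l}\rangle\cap\Phi$. So $Dt_i=0$ for all $i\notin J_{l+1}$. By (F3), these $t_i$ are algebraic over $E'$. Adjoin them.

Third, $W_{J_{l+1}}$ is spanned by rational vectors, so its annihilator has a basis of integer vectors $\lambda$. For each of them,

$$\lambda\cdot y=\sum_{i\notin J_{l+1}}t_i\,(\lambda\cdot\varphi_i)$$

lies in the field constructed so far. Adjoin the exponentials $z^\lambda$ and call the result $E_{l+1}$. Then $\lambda\cdot\theta(D)=0$ for all $D\in\mathfrak D(E_{l+1})$, so $H(E_{l+1})\subseteq W_{J_{l+1}}$.

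Since $J_n=J^*$, the weights $\alpha_i=e^{t_i}$ with $i\notin J^*$ are elementary. Moreover, $Dz/z\in N_{J^*}$ for all $D\in\mathfrak D(E_n)$. If (iii) holds, then $Df_e=0$ for all these $D$. So $f_e$ is algebraic over $E_n$, and hence elementary. □

**Proof of Corollary 14.** If $J^*=\emptyset$, then $N_{J^*}=0$ and Theorem 13 applies to every query.

Conversely, the derivative of $p_y(\omega)$ in direction $v$ is $p_y(\omega)(v(\omega)-E_y[v])$. So the gradients of the $p_y(\omega)$ have no common kernel. If all $p_e(\omega)$ have closed forms, then $N_{J^*}=0$, and $J^*=(J^*)^+=\emptyset$.

For rational data, Definition 12 and conditions (iii) of Theorems 10 and 13 require only linear algebra over $\mathbb Q(z)$ and the extraction of coefficients. □

**Proof of Theorem 15.** We treat variables as functions with values $0$ and $1$, and index conditionals by edges. The products $ab$ for the edges $(a,b)$, together with the variables that are tails of edges, form a basis of $W$. For an edge $r=(a,b)$, let $\tau_r(v)$ be the coefficient of $ab$ in $v$. Since $\varphi_r=ab-x_ra$, we have $\tau_r(\sum_{r'}s_{r'}\varphi_{r'})=s_r$. So the $\varphi_r$ are independent for every $x$. The uniform distribution satisfies $\mathcal R(\frac12,\dots,\frac12)$, and hence the skeleton is free.

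Let $J$ be the set of edges described in (i).

*Step 1: $J^*\subseteq J$.* Let $r=(a,b)\notin J$, and let $\Delta_b$ consist of $b$ and its descendants. Every vertex of $\Delta_b$ has exactly one parent, so $r$ is the only edge between $\Delta_b$ and its complement. Under every $P_y$, the variables in $\Delta_b$ are therefore independent of the others given the value of $a$. Thus $\varphi_r$ has conditional expectation zero given the variables outside $\Delta_b$. By (3),

$$\nabla\xi_r\cdot v=0\quad\text{if $v$ involves no variable of }\Delta_b. \tag{A.3}$$

Call a set $I$ of edges *closed* if it contains all edges into each endpoint of each of its edges. Both $J$ and the set of all edges are closed. If $I$ is closed and $r=(a,b)\notin I\cup J$, then no edge of $I$ meets $\Delta_b$, since following parents upward would give $r\in I$.

Suppose that $I$ is closed, $J\subsetneq I$ and $J^*\subseteq I$. Choose $r=(a,b)\in I\setminus J$ with $b$ as late as possible in a topological order. Edges leaving $b$ are not in $J$, so $r$ is the only edge of $I$ that meets $b$. Hence $I\setminus\{r\}$ is closed, and $ab$ is the only basis vector of $W_I$ that involves $\Delta_b$. By (3) and (A.3),

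$$\nabla\xi_r\cdot v=\tau_r(v)\,\xi_r(1-\xi_r)\qquad(v\in W_I).$$

So $\tau_r$ vanishes on $N_I$ and on its hull, which gives $r\notin I^+$. Since $J^*=(J^*)^+\subseteq I^+$, we obtain $J^*\subseteq I\setminus\{r\}$. Starting from the set of all edges, induction gives $J^*\subseteq J$.

*Step 2: evaluation at particular distributions.* Put $H=\langle N_J\rangle$. By (A.3), the equations for the edges outside $J$ hold on all of $W_J$. So for every $y$, the real space $N(y)\cap W_J$ is the $\mathrm{Cov}_y$-orthogonal complement in $W_J$ of the $\varphi_r$, $r\in J$.

Let $\Pi_y$ be the orthogonal projection of $W_J$ onto this space. The Gram matrix of the $\varphi_r$ is always invertible, so $\Pi_y$ is rational in $z$ and has no poles at positive $z$. For a constant $v\in W_J$, the vector function $\Pi_yv$ belongs to $N_J$. Consequently, for every $y$:

- $N(y)\cap W_J\subseteq H$;
- if $\nabla f$ vanishes on $N_J$, then its value at $y$ vanishes on $N(y)\cap W_J$.

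*Step 3: product distributions.* Let $U$ be the set of tails of edges in $J$. The head of an edge in $J$ either lies in $U$ or is a collider outside $U$. We call a collider outside $U$ *terminal*.

Choose $m_u\in(0,1)$ arbitrarily for $u\in U$, and put $m_u=\frac12$ for all other variables. Let $Q_m$ be the product distribution with these means. It is of the form $P_y$. Write $\tilde u=u-m_u$ and $\sigma_u^2=m_u(1-m_u)$. Under $Q_m$, products of centred variables over distinct sets are orthogonal, and

$$\varphi_{(a,b)}=\tilde a\tilde b+m_a\tilde b.$$

For $b\in U$, with set of parents $\mathrm{pa}(b)\subseteq U$, put

$$\nu_b=\tilde b\Big(1-\sum_{a\in\mathrm{pa}(b)}\frac{\tilde a}{1-m_a}\Big)=\tilde b\Big(1-|\mathrm{pa}(b)|+\sum_{a\in\mathrm{pa}(b)}\frac{1-a}{1-m_a}\Big)\in W_J. \tag{A.4}$$

As $\Gamma$ has no cycle of length two, $\nu_b$ is orthogonal to each $\varphi_r$ whose head is not $b$. Its covariance with $\varphi_{(a,b)}$ is $m_a\sigma_b^2-\sigma_a^2\sigma_b^2/(1-m_a)=0$. By Step 2, $\nu_b\in H$ for all choices of $m$.

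Varying $m_a$ in (A.4) gives $(b-m_b)(1-a)\in H$ for each parent $a$. Varying $m_b$ then gives, modulo constant functions,

$$a\in H\quad\text{and}\quad ab-b\in H\qquad\text{for every edge }(a,b)\text{ with }b\in U. \tag{A.5}$$

Also, $b\in H$ if $b\in U$ has no parent.

*Step 4: terminal colliders.* Let $c$ be a terminal collider. Let $a$ be its first parent in a topological order, and let $M\neq\emptyset$ be the set of its other parents. No element of $M$ is a parent of $a$.

Let $Q^\varepsilon$ agree with $Q_m$ on the variables other than $c$, and give $c$ the conditional probability $\frac12+\varepsilon a$ given these variables. For small $\varepsilon$, the logarithm of $q^\varepsilon/q_m$ is a combination of $ac$ and $a$. So $Q^\varepsilon$ is of the form $P_y$. Put

$$\psi=\sum_{u\in M}\frac{u-m_ua}{1-m_u}=|M|\,a+\sum_{u\in M}\frac{u-a}{1-m_u},\qquad L=1+(1-m_a)\sum_{u\in M}\frac{m_u}{1-m_u}.$$

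Under $Q_m$ we have $E[a\psi]=0$, and $E[u\psi]=m_uL$ for $u\in M$. Define

$$v_\varepsilon=\nu_a+\varepsilon\kappa\,\tilde c\,\psi\in W_J,\qquad \kappa=-4\sigma_a^2/L\neq0.$$

We claim that under $Q^\varepsilon$, the covariance of $v_\varepsilon$ with each $\varphi_r$, $r\in J$, is $O(\varepsilon^2)$. Here $\varphi_r$ is taken at the conditional probabilities of $Q^\varepsilon$. There are three cases.

- If the head of $r$ is not $c$, then $\varphi_r$ involves neither $c$ nor $\varepsilon$. Its covariance with $\nu_a$ is zero by Step 3, and its covariance with $\tilde c\psi$ is $O(\varepsilon)$.
- If $r=(a,c)$, then $\varphi_r$ has conditional expectation zero given the variables other than $c$. So it is orthogonal to $\nu_a$. Its covariance with $\tilde c\psi$ is $\frac14E[a\psi]+O(\varepsilon)=O(\varepsilon)$.
- If $r=(u,c)$ with $u\in M$, that conditional expectation is $\varepsilon u\tilde a$. As $u\notin\mathrm{pa}(a)$, the covariance with $\nu_a$ is $\varepsilon m_u\sigma_a^2$. The covariance with $\tilde c\psi$ is $\frac14m_uL+O(\varepsilon)$. The terms of first order cancel by the choice of $\kappa$.

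Therefore the projection of Step 2, taken at $Q^\varepsilon$, sends $v_\varepsilon$ to a vector

$$w_\varepsilon=\nu_a+\varepsilon\kappa\,\tilde c\,\psi+O(\varepsilon^2)\in H. \tag{A.6}$$

Subtracting $\nu_a$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\tilde c\psi\in H$. Varying $m_u$ gives $\tilde c(u-a)\in H$ for each $u\in M$, and then $|M|\,\tilde ca\in H$. Thus

$$uc-\tfrac12u\in H\qquad\text{for every edge }(u,c)\text{ with $c$ terminal}. \tag{A.7}$$

*Step 5: $J\subseteq J^*$.* By (A.5) and (A.7), we have the following congruences modulo $H$ over $\mathbb C(z)$:

$$\varphi_{(a,b)}\equiv b\quad(b\in U),\qquad \varphi_{(u,c)}\equiv\big(\tfrac12-\xi_{(u,c)}\big)u\quad(c\text{ terminal}).$$

The factor $\frac12-\xi_{(u,c)}$ is a nonzero rational function.

Consider an edge $(a,b)$ with $b\in U$. If $b$ has a child in $U$, then $b\in H$ by (A.5), so $\varphi_{(a,b)}\in H$. Otherwise $b$ has a terminal child $c$, and

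$$\big(\tfrac12-\xi_{(b,c)}\big)\varphi_{(a,b)}-\varphi_{(b,c)}\in H. \tag{A.8}$$

Now consider an edge $(b,c)$ with $c$ terminal. If $b$ has no parent, then $b\in H$, so $\varphi_{(b,c)}\in H$. Otherwise (A.8) holds for any parent $a$ of $b$.

So every edge of $J$ lies in $\mathrm{supp}(H\cap\Phi)=J^+$. By monotonicity, $J\subseteq J_l$ for all $l$. This proves (i), and (ii) follows from Corollary 14.

*Step 6: proof of (iii).* Let $A=a_1\cdots a_k$ with $k\ge2$, and let $f(Q)=q(c|A)$. The derivative of $f$ in direction $v$ is the conditional covariance of $v$ and $c$ given $A$.

If $c\in U$, then $\nu_c$ equals $(1-k)\tilde c$ on $A$. At $Q_m$, the derivative of $f$ in direction $\nu_c$ is $(1-k)\sigma_c^2\neq0$.

If $c$ is terminal, use $Q^\varepsilon$ and the vector $w_\varepsilon$ of (A.6). Given $A$, the variable $c$ is independent of $\nu_a$, and $\psi=k-1$. So the derivative is $\varepsilon\kappa(k-1)/4+O(\varepsilon^2)$, which is nonzero for small $\varepsilon\ne0$.

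In both cases, Step 2 shows that $\nabla f$ does not vanish on $N_J=N_{J^*}$. By Theorem 13, $f_e$ has no closed form. □
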